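\documentclass[onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,bm,cite}
\usepackage{algorithm,algorithmic}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\sn}[1]{\|#1\|_{\rm s}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newcommand{\ML}{\hat g^{\rm ML}}
\newcommand{\CF}{\hat g^{\rm CF}}
\newcommand{\GN}{\operatorname{GN}}
\newcommand{\tp}{\bm t_{\parallel}}

\begin{document}
\title{QIAnP: Statistically Optimal Acoustic-n-Point Estimation for Every Point Configuration}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The acoustic-n-point (AnP) problem asks for the pose of a forward-looking sonar from the distances and azimuths of $n$ known points. The BESTAnP estimator of Sheng \textit{et al.} is asymptotically equivalent to maximum likelihood when the points are non-coplanar and generic. We remove both hypotheses and give finite-sample bounds. Our main observation is that quadratic polynomials of the points are strong instrumental variables for the azimuth equation in every configuration. The resulting estimator, QIAnP, runs in linear time, and its error is optimal for each configuration up to a constant change of the noise level. A single refinement brings its log-likelihood within any fixed tolerance of the global maximum, again for every configuration. Under a conditioning assumption that allows planar scenes, we also give a closed form based on small eigendecompositions. Above a seabed of relief $h$, the closed form followed by one Gauss-Newton iteration attains the Cram\'er-Rao bound whenever $h\gg n^{-1/2}$, and no estimator improves this threshold. In contrast, for a level sonar and $n^{-1/2}\ll h\ll n^{-1/4}$, the error of BESTAnP has order $1/(nh^2)\gg n^{-1/2}$.
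\end{abstract}

\section{Introduction}
A 2D forward-looking sonar reports how far away a target is and at which azimuth it lies, but it loses the elevation. Recovering the pose of the sonar from such measurements of $n$ mapped points is the acoustic-n-point (AnP) problem~\cite{wang2024}.

The strongest statistical guarantee we know for AnP belongs to BESTAnP~\cite{sheng}. That algorithm estimates the translation from the distances and then the rotation from the azimuths. After one Gauss-Newton (GN) iteration, it is within $o_p(1/\sqrt n)$ of the maximum likelihood (ML) estimate and so reaches the Cram\'er-Rao lower bound (CRLB). The result is asymptotic. It needs non-coplanar points, and it needs a certain $6\times6$ matrix to have rank five. These are real restrictions, because a sonar often looks at a seabed, a wall or a hull.

In this paper, we keep the noise model of~\cite{sheng} and assume only that the points lie in the working range of the sonar. Our contributions are the following.
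\begin{itemize}
\item \textbf{Optimal error for every configuration.} We propose a linear-time estimator based on quadratic instruments (QIAnP). It has a finite-sample bound whose constant does not depend on the arrangement of the points. A lower bound for the same arrangement matches it up to a constant change of the noise level (Theorem~\ref{th:init} and Proposition~\ref{pr:lower}).
\item \textbf{ML equivalence without genericity.} One refinement nearly maximizes the likelihood, even if the pose is ambiguous or the Fisher information is singular (Theorem~\ref{th:ml}). If the pose is identifiable and the limiting information is nonsingular, one ordinary GN iteration comes within $O_p(1/n)$ of the ML estimate (Theorem~\ref{th:gn} and Corollary~\ref{co:limit}). This hypothesis is strictly weaker than that of~\cite{sheng}.
\item \textbf{A closed form and a sharp threshold for flat scenes.} One explicit formula covers planar, nearly planar and spatial scenes (Theorem~\ref{th:cf}). We determine how much relief a seabed needs for the CRLB to be attainable, and we prove that BESTAnP needs polynomially more (Theorem~\ref{th:threshold} and Proposition~\ref{pr:best}).
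\end{itemize}

\section{Related Works}
\subsection{PnP and Related Estimation Problems}
A consistent initial estimate followed by one GN iteration is a classical route to efficiency~\cite{vdv}. Zeng \textit{et al.} followed it for range-based localization~\cite{zeng2022}, the perspective-n-point (PnP) problem~\cite{cpnp} and camera motion~\cite{zeng2024}. Their initial estimates subtract a noise bias and rely on rank conditions. Our treatment of the distances starts from their squared-range regression. A different line of work certifies global optimality of a PnP solution on a given instance~\cite{chen}.

Instrumental variables are a known remedy for the bias of linearized bearing equations~\cite{dogancay}, and polynomial instruments are standard in econometrics~\cite{kelejian}. Their accuracy depends on the strength of the instruments; see~\cite{xia} for a finite-sample analysis. What we add is that degree two is strong enough for every configuration. We also borrow the freezing of denominators in rational fitting~\cite{sk}, and the completion of a rotation from a $2\times2$ block used in planar calibration~\cite{tsai,ippe}.

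\subsection{AnP for Sonar Pose Estimation}
Wang \textit{et al.} treated planar targets under an approximate projection~\cite{wang2020}, and later obtained five of the six pose parameters in closed form~\cite{wang2024}. After BESTAnP, Su \textit{et al.}~\cite{su} gave a convex solver that accepts coplanar points, up to the known mirror ambiguity. Its global optimality refers to an orthographic approximation, which introduces a bias. They also report that BESTAnP fails on coplanar scenes. Outlier rejection is studied in~\cite{su2}, and the same sensor geometry is considered for radar in~\cite{radar}.

We are not aware of an earlier AnP guarantee that holds at finite sample size, or that remains uniform as the configuration degenerates.

\section{Problem Formulation}
A star marks a true or noise-free quantity. Products, quotients and powers of vectors in $\mathbb R^n$ are entrywise. Unless indicated otherwise, $\|\cdot\|$ is the Euclidean or spectral norm.

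\subsection{Ideal Measurement Model}
The points $\bm p_1,\dots,\bm p_n\in\mathbb R^3$ are deterministic and may repeat. We put the world origin at their centroid. A pose is a pair $g=(\bm R,\bm t)\in{\rm SO}(3)\times\mathbb R^3$, and $|g-g'|$ is the distance in $\mathbb R^{12}$. Let $x_i(g)$ and $y_i(g)$ be the first two coordinates of $\bm R^\top(\bm p_i-\bm t)$. The distance and the tangent of the azimuth are
\[
d_i(g)=\|\bm p_i-\bm t\|,\qquad \tau_i(g)=y_i(g)/x_i(g).
\]
We collect these in $\bm x_g,\bm y_g,\bm d_g,\bm\tau_g\in\mathbb R^n$, and write $\bm x^*=\bm x_{g^*}$ and so on.

\subsection{Problem Formulation}
As in~\cite{sheng}, the measurements are
\[
\bm d=\bm d^*+\sigma_d\bm Z_d,\qquad \bm\tau=\bm\tau^*+\sigma_\theta\bm Z_\theta,\qquad \bm Z=(\bm Z_d,\bm Z_\theta)\sim\mathcal N(\bm 0,\bm I_{2n}).
\]
\begin{assumption}[Working range]\label{as:range}
For a known $a>0$, we have $d_i^*\le1$ and $x_i^*\ge2a$ for all $i$, and $0<\sigma_d,\sigma_\theta\le1/a$.
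\end{assumption}
The unit of length is thus the maximum range, and $a$ can be read off the minimum range and the apertures of the sonar. Assumption~\ref{as:range} holds throughout. The letters $c,C,C_0$ denote positive constants depending only on $a$. The first two may change from line to line, and $\asymp$ means equality up to such factors.

Since $\tan\theta$ does not distinguish front from back, the search must be restricted to poses that face the points. Greedily select a maximal $a/2$-separated subset of the points, with index set $\mathcal I$. Then $|\mathcal I|\le C$, and the selection takes $O(n)$ time. Put
\[
G=\{g:\ x_j(g)\ge a,\ d_j(g)\le2\ \text{ for all } j\in\mathcal I\}.
\]
This compact set contains every pose compatible with Assumption~\ref{as:range}, and it contains a $c$-neighborhood of $g^*$. Both $x$ and $d$ are 1-Lipschitz in the point, so
\begin{equation}\label{eq:bounds}
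a/2\le x_i(g)\le d_i(g)\le3\qquad(g\in G,\ 1\le i\le n).
\end{equation}
Let $\bm\mu(g)=(\bm d_g/\sigma_d,\bm\tau_g/\sigma_\theta)$ and $\bm Y=\bm\mu(g^*)+\bm Z$. The ML estimate $\ML$ is a global solution of
\begin{equation}\label{eq:ml}
\underset{g\in G}{\operatorname{minimize}}\quad L(g)=\|\bm Y-\bm\mu(g)\|^2 .
\end{equation}
This is $n$ times the objective of~\cite{sheng}, with the true variances.

No single rate of convergence can hold for all configurations. The following quantity describes what a given configuration allows.
\begin{definition}[Resolution]
Let $D(g,g')=\|\bm\mu(g)-\bm\mu(g')\|$. The resolution at level $s$ is
\[
\omega(s)=\max\{|g-g^*|:\ g\in G,\ D(g,g^*)\le s\}.
\]
\end{definition}
Fix $\delta\in(0,1)$ and put $r=\log^2(e/\delta)$. Our finite-sample statements hold together on one event of probability at least $1-\delta$, which we call the \emph{good event} (Appendix~\ref{ap:noise}). They cover two cases. If the variances are known, we set $\hat\sigma_d=\sigma_d$, $\hat\sigma_\theta=\sigma_\theta$ and $\kappa=0$, and any $n\ge1$ is allowed. If they are unknown, we set $\kappa=r/\sqrt n$ and assume $\kappa\le c$. Where a formula is undefined outside the good event, its value may be chosen arbitrarily.

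\section{QIAnP Algorithm}
We first compress the measurements into a fixed number of equations without losing more than a constant fraction of the signal. We then solve these equations for the whole pose and refine the solution once.

\subsection{Quadratic Instruments}
Let $V_j\subset\mathbb R^n$ consist of the values at $\bm p_1,\dots,\bm p_n$ of polynomials of degree at most $j$. Let $\Pi_j$ be the orthogonal projection onto $V_j$. We have $\dim V_1\le4$ and $\dim V_2\le10$, and the dimensions may be smaller. For $g,g'\in G$,
\begin{equation}\label{eq:diff}
\bm d_g-\bm d_{g'}=\frac{\bm d_g^2-\bm d_{g'}^2}{\bm d_g+\bm d_{g'}},\qquad
\bm\tau_g-\bm\tau_{g'}=\frac{\bm y_g\bm x_{g'}-\bm x_g\bm y_{g'}}{\bm x_g\bm x_{g'}},
\end{equation}
where the numerators lie in $V_1$ and $V_2$, respectively.

\begin{lemma}\label{le:iv}
For every configuration and all $\bm x,\bm y\in V_1$,
\[
\|\Pi_2(\bm\tau^*\bm x-\bm y)\|\ge\frac{\min_ix_i^*}{\max_ix_i^*}\,\|\bm\tau^*\bm x-\bm y\|.
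\]
\end{lemma}
\begin{proof}
Let $\bm e=\bm\tau^*\bm x-\bm y$. Then $\bm q=\bm x^*\bm e=\bm y^*\bm x-\bm x^*\bm y$ lies in $V_2$. Hence $\|\Pi_2\bm e\|\,\|\bm q\|\ge\ip{\bm e}{\bm q}\ge(\min_ix_i^*)\|\bm e\|^2$, while $\|\bm q\|\le(\max_ix_i^*)\|\bm e\|$.
\end{proof}
The projection therefore keeps a fixed fraction of every noise-free residual, although it keeps at most ten dimensions of noise. This leads to the criteria
\[
E_d(g)=\|\Pi_1(\bm d^2-\hat\sigma_d^2\bm 1-\bm d_g^2)\|,\qquad
E_\theta(g)=\|\Pi_2(\bm\tau\bm x_g-\bm y_g)\|.
\]
The second needs no bias correction.

\subsection{Estimators of the Variances and the Pose}
Let $m=\frac1n\sum_id_i^2$, and let $V$ be the mean squared residual of the regression of $(d_i^2-\|\bm p_i\|^2)_i$ on $V_1$. Let $g_0$ minimize $E_\theta$ over $G$. Unknown variances are estimated by
\begin{equation}\label{eq:var}
\hat\sigma_d^2=\frac{V/2}{m+\sqrt{m^2-V/2}},\qquad \hat\sigma_\theta^2=\frac1n\|\bm\tau-\bm\tau_{g_0}\|^2 .
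\end{equation}
\begin{lemma}\label{le:var}
On the good event, $|\hat\sigma_d^2/\sigma_d^2-1|+|\hat\sigma_\theta^2/\sigma_\theta^2-1|\le C\kappa$.
\end{lemma}
Our initial estimate $\hat g$ is a solution of
\begin{equation}\label{eq:init}
\underset{g\in G}{\operatorname{minimize}}\quad E_d(g)^2/\hat\sigma_d^2+E_\theta(g)^2/\hat\sigma_\theta^2 .
\end{equation}
\begin{theorem}\label{th:init}
For every configuration, on the good event,
\[
D(\hat g,g^*)\le C_0r,\qquad\text{and hence}\qquad|\hat g-g^*|\le\omega(C_0r).
\]
\end{theorem}
Lemma~\ref{le:var} and Theorem~\ref{th:init} are proved in Appendix~\ref{ap:init}. The proofs apply to any true pose in $G$. The standard two-point argument shows that the resolution is also a lower bound.

\begin{proposition}\label{pr:lower}
Let $g'$ attain $\omega(s)$. Under at least one of the poses $g^*$ and $g'$, any estimator errs by at least $\omega(s)/2$ with probability at least $\mathbb P(\mathcal N(0,1)>s/2)$. If both noise levels are divided by $s$, an error of that same size has probability at least $0.3$.
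\end{proposition}
\begin{proof}
The open balls of radius $\omega(s)/2$ about $g^*$ and $g'$ are disjoint. The two error probabilities therefore sum to at least one minus the total variation distance between the two Gaussian laws. This equals $2\mathbb P(\mathcal N(0,1)>D(g',g^*)/2)$, which proves the first claim.

Dividing the noise levels by $s$ multiplies $D$ by $s$. Thus the second claim follows from the first when $\omega$ is taken in the less noisy problem and the estimator is run in the noisier one: a pair at distance at most $s$ in the former is at distance at most $1$ in the latter, and $\mathbb P(\mathcal N(0,1)>1/2)>0.3$. This is the sense in which the second claim is to be read.
\end{proof}
Explicitly, write $\omega_\sigma$ for the resolution at noise levels $\sigma=(\sigma_d,\sigma_\theta)$, so that $\omega_\sigma(s)=\omega_{s\sigma}(1)$. Then $\omega_\sigma(1)/2$ is a lower bound at noise $\sigma$, and the error of $\hat g$ is at most $\omega_{C_0r\sigma}(1)$. For fixed $\delta$, the upper and lower bounds agree up to a factor two and a constant change of the noise level.

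The objective in~\eqref{eq:init} is a quartic in the twelve entries of $g$, and its coefficients take $O(n)$ operations to compute. We use the following result~\cite[Ch.~14]{bpr}. Fix the number of variables and constraints. Then a polynomial of degree at most $j$ can be globally minimized over a compact set defined by polynomial constraints of degree at most $j$ in $j^{O(1)}$ arithmetic operations. The minimizer is expressed through a root of a univariate polynomial. Counting root extraction as one operation, as is usual for small eigenproblems, we obtain $\hat g$ in $O(n)$ operations.

\subsection{Gauss-Newton Refinement}
An ordinary GN iteration is undefined when the information matrix is singular. We instead linearize in the quantities $\bm x_g,\bm y_g,\bm d_g^2$ and keep the constraint $g\in G$ exact. Write $\hat{\bm x},\hat{\bm d},\hat{\bm\tau}$ for the values at $\hat g$. The linearized predictions are
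\begin{equation}\label{eq:lift0}
\tilde{\bm d}_g=\hat{\bm d}+\frac{\bm d_g^2-\hat{\bm d}^2}{2\hat{\bm d}},\qquad
\tilde{\bm\tau}_g=\hat{\bm\tau}+\frac{\bm y_g-\hat{\bm\tau}\bm x_g}{\hat{\bm x}} .
\end{equation}
They are the case $k=0$ of the following family. Let $P_k$ be the Taylor polynomial of degree $k$ of $\sqrt s$ at $s=10$, and let $T_k(s)=\sqrt s-P_k(s)$. Set
\begin{equation}\label{eq:liftk}
\begin{aligned}
\tilde{\bm d}_g&=P_k(\bm d_g^2)+T_k(\hat{\bm d}^2)+T_k'(\hat{\bm d}^2)(\bm d_g^2-\hat{\bm d}^2),\\
\tilde{\bm\tau}_g&=\hat{\bm\tau}+(\bm y_g-\hat{\bm\tau}\bm x_g)\,
\frac{1-(1-\bm x_g/\hat{\bm x})(1-\bm x_g/10)^k}{\bm x_g}.
\end{aligned}
\end{equation}
The last numerator is divisible by $\bm x_g$, so both predictions are polynomials in $g$. The refined estimate $\tilde g_k$ is a solution of
\begin{equation}\label{eq:refine}
\underset{g\in G}{\operatorname{minimize}}\quad \tilde L(g)=\|\bm d-\tilde{\bm d}_g\|^2/\hat\sigma_d^2+\|\bm\tau-\tilde{\bm\tau}_g\|^2/\hat\sigma_\theta^2 .
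\end{equation}
It costs $n(k+2)^{O(1)}$ operations. For $k=0$ the objective is again a quartic.

\begin{theorem}\label{th:ml}
For every configuration and every $k\ge0$, on the good event, $D(\tilde g_k,g^*)$ and $D(\ML,g^*)$ are at most $C_0r$, and
\[
0\le L(\tilde g_k)-L(\ML)\le Cr^2\big(e^{-ck}\,\omega(C_0r)+\kappa\big).
\]
\end{theorem}
The proof is in Appendix~\ref{ap:ml}. Note that $L$ is not divided by $n$, so in a regular problem a gap of $o_p(1)$ corresponds to a pose difference of $o_p(1/\sqrt n)$. Since $\omega\le C$, the gap is $o_p(1)$ along \emph{every} sequence of configurations if $k$ grows with $n$, however slowly. Order $k=0$ suffices if $\omega(s)\to0$ for each $s$. By Proposition~\ref{pr:lower}, that is the case whenever some estimator is uniformly consistent over poses at bounded $D$-distance from $g^*$.

We now turn to the CRLB. For $\bm\xi=(\bm s,\bm u)\in\mathbb R^6$, let $g\oplus\bm\xi=(\bm R\exp(\bm s^\wedge),\bm t+\bm u)$, where $\bm s^\wedge$ is the cross-product matrix. Near $g^*$, define $\bm\xi(g)$ by $g=g^*\oplus\bm\xi(g)$. Let $\bm J_g$ be the Jacobian of $\bm\xi\mapsto\bm\mu(g\oplus\bm\xi)$ at zero, and let $\bm J=\bm J_{g^*}$. The Fisher information is $\bm F=\bm J^\top\bm J$. When it is invertible, put
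\[
\bm\zeta=\bm F^{-1/2}\bm J^\top\bm Z\sim\mathcal N(\bm 0,\bm I_6).
\]
We say that an estimator $\check g$ \emph{attains the CRLB} if $\bm F^{1/2}\bm\xi(\check g)=\bm\zeta+o_p(1)$. The ordinary GN iteration with estimated variances is
\begin{equation}\label{eq:gn}
\GN(g)=g\oplus(\bm J_g^\top\bm A\bm J_g)^{-1}\bm J_g^\top\bm A(\bm Y-\bm\mu(g)),
\end{equation}
where $\bm A={\rm diag}(\sigma_d^2\hat\sigma_d^{-2}\bm I_n,\ \sigma_\theta^2\hat\sigma_\theta^{-2}\bm I_n)$. The true variances cancel in~\eqref{eq:gn}. Finally, let
\[
\eps=\min(\sigma_d,\sigma_\theta)/\sqrt n .
\]

\begin{theorem}\label{th:gn}
Let $\Lambda\ge\|\bm F^{-1}\|^{1/2}$ and $\beta=\Lambda^2/\eps$, and suppose that $r^2\beta\le c$. The following hold on the good event.

(a) For every pose $g$ with $|g-g^*|\le r\Lambda$,
\begin{equation}\label{eq:crlb}
\|\bm F^{1/2}\bm\xi(\GN(g))-\bm\zeta\|\le C(r^2\beta+r\kappa).
\end{equation}

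(b) If also $\omega(C_0r)\le r\Lambda$, then (a) applies to $\hat g$, and~\eqref{eq:crlb} holds with $\ML$ in place of $\GN(g)$. Moreover, $\|\bm F^{1/2}\bm\xi(\tilde g_k)-\bm\zeta\|^2\le Cr(r^2\beta+r\kappa)$ for all $k$.
\end{theorem}

\begin{corollary}\label{co:limit}
Fix the pose and the noise levels, and let the empirical distribution of the points converge weakly to $\pi$. Suppose that $\lim\bm F/n$ is nonsingular, and that no other pose with $x>0$ on $\operatorname{supp}\pi$ produces the same distances and azimuths there. Then $\tilde g_k$ and $\GN(\hat g)$ attain the CRLB, and
\[
|\GN(\hat g)-\ML|=O_p(1/n).
\]
\end{corollary}
Both results are proved in Appendix~\ref{ap:gn}. There we also show that the hypotheses of the corollary are strictly weaker than those of~\cite{sheng}. Algorithm~\ref{al:main} lists the steps.

\begin{algorithm}[t]
\renewcommand{\algorithmicrequire}{\textbf{Input:}}
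\renewcommand{\algorithmicensure}{\textbf{Output:}}
\caption{QIAnP Algorithm}\label{al:main}
\begin{algorithmic}[1]
\REQUIRE points $\bm p_i$, measurements $\bm d$ and $\bm\tau$, constant $a$, order $k\ge0$.
\ENSURE pose $\tilde g_k$.
\STATE Compute $\mathcal I$ and orthonormal bases of $V_1$ and $V_2$.
\STATE If the variances are unknown, estimate them by~\eqref{eq:var}.
\STATE Obtain $\hat g$ from~\eqref{eq:init}.
\STATE Obtain $\tilde g_k$ from~\eqref{eq:refine}.
\end{algorithmic}
\end{algorithm}

\section{Closed-Form Estimation for Planar and Spatial Scenes}\label{se:flat}
We now replace the polynomial solver by linear algebra, under an assumption that places no lower bound on the relief of the scene.

\subsection{Closed-Form Estimator}
Use the principal axes of the points as the world frame. Write $\bm p_i=(\bm u_i,hw_i)$, where $\bm u_i\in\mathbb R^2$ and the \emph{relief} $h$ is the smallest principal standard deviation. Thus $\|\bm w\|^2=n$. If $h=0$, omit $\bm w$ and set its coefficients below to zero.

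\begin{assumption}\label{as:flat}
For some $\gamma>0$: (i) $\gamma\le\sigma_d/\sigma_\theta\le1/\gamma$; (ii) the two larger principal standard deviations are at least $\gamma$, and $|w_i|\le1/\gamma$; (iii) for all $\bm x,\bm y\in V_1$,
\[
\|\bm\tau^*\bm x-\bm y\|\ge\gamma\min_\lambda\|(\bm x,\bm y)-\lambda(\bm x^*,\bm y^*)\|.
\]
\end{assumption}
In this section, constants may also depend on $\gamma$.

Given (ii), condition (iii) holds with a uniform constant when two things are true. The standard deviation of the $\tau_i^*$ is bounded below, and every quadratic with unit coefficient norm has root mean square bounded below on the rescaled points $(\bm u_i,w_i)$. Indeed, the affine forms $x^*,y^*$ then range over a compact set of linearly independent pairs. By unique factorization, the map $(x,y)\mapsto y^*x-x^*y$ has kernel $\mathbb R(x^*,y^*)$, and compactness bounds its nonzero singular values below. The condition on quadratics does not involve $h$. For instance, a $3\times3\times3$ grid measured repeatedly satisfies it however much the grid is flattened.

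Write the first two rows of $\bm R^\top$ as $[\bm M\ \ \bm\nu]$, with $\bm M\in\mathbb R^{2\times2}$, and write $\bm t=(\tp,t_\perp)$. The vector $\bm v=(\bm\nu,t_\perp)\in\mathbb R^3$ holds the tilt and the altitude of the sonar. Replacing $\bm v$ by $-\bm v$ gives the \emph{mirror pose}. With $\bm o=-\bm M\tp-t_\perp\bm\nu$, we have
\begin{equation}\label{eq:coef}
\begin{aligned}
(x_i(g),y_i(g))^\top&=\bm M\bm u_i+\bm o+(h\bm\nu)w_i,\\
d_i(g)^2-\|\bm p_i\|^2&=\|\bm t\|^2-2\tp^\top\bm u_i-2(ht_\perp)w_i .
\end{aligned}
\end{equation}
The coefficients in~\eqref{eq:coef} can be estimated accurately for any $h$. The instability of BESTAnP comes from dividing one of them by $h$. We avoid that division through the identity
\begin{equation}\label{eq:K}
\bm K=\begin{bmatrix}\bm I-\bm M\bm M^\top&-\bm o-\bm M\tp&h\bm\nu\\
(-\bm o-\bm M\tp)^\top&\|\bm t\|^2-\|\tp\|^2&ht_\perp\\
h\bm\nu^\top&ht_\perp&h^2\end{bmatrix}
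=\begin{bmatrix}\bm v\\h\end{bmatrix}\begin{bmatrix}\bm v\\h\end{bmatrix}^{\!\top}.
\end{equation}
The estimator $\CF$ is computed in $O(n)$ operations as follows.
\begin{enumerate}
\item Regress $d_i^2-\hat\sigma_d^2-\|\bm p_i\|^2$ on $(1,-2\bm u_i,-2w_i)$ to estimate $\|\bm t\|^2$, $\tp$ and $ht_\perp$.
\item Treat $\bm\alpha=(\bm M,\bm o,h\bm\nu)$ as a free vector, and minimize $\|\Pi_2(\bm\tau\bm x-\bm y)\|$ over $\|\bm\alpha\|=1$. This is an SVD of size at most $10\times8$. Rescale the solution so that $\|\hat{\bm M}\|=1$ and $\hat o_1>0$.
\item Insert these estimates in the block matrix of~\eqref{eq:K}. From the top eigenpair, form the nearest positive semidefinite matrix of rank at most one. Write it as $(\hat{\bm v},\hat h)(\hat{\bm v},\hat h)^\top$ with $\hat h\ge0$, and split $\hat{\bm v}=(\hat{\bm\nu},\hat t_\perp)$.
\item Take the polar factor of $[\hat{\bm M}\ \ \hat{\bm\nu}]$ as the first two rows of $\bm R^\top$ and their cross product as the third. The translation is $(\hat{\bm t}_\parallel,\hat t_\perp)$.
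\end{enumerate}

\begin{theorem}\label{th:cf}
Under Assumption~\ref{as:flat}, for all $h\ge0$ and $g\in G$,
\begin{equation}\label{eq:metric}
\eps D(g,g^*)\asymp\|\bm M-\bm M^*\|+\|\tp-\tp^*\|+\|\bm v-\bm v^*\|\,(h+\|\bm v+\bm v^*\|).
\end{equation}
If $r\eps\le c$, then on the good event $\CF\in G$ and $D(\CF,g^*)\le Cr$. Lemma~\ref{le:var} remains true with $\CF$ in place of $g_0$.
\end{theorem}

\subsection{Relief Needed to Attain the CRLB}
\begin{theorem}\label{th:threshold}
Consider a sequence of problems satisfying Assumptions~\ref{as:range} and~\ref{as:flat} with fixed $a,\gamma$. Let $\eps\to0$, and let $n\to\infty$ if the variances are unknown. Put $\varrho=h+\|\bm v^*\|$.

(a) If $h\varrho/\eps\to\infty$, then $\GN(\CF)$ and $\ML$ attain the CRLB, and $\|\bm F^{-1}\|^{1/2}\asymp\eps/\varrho$.

(b) If $\varrho^2/\eps\to\infty$, with $h=0$ allowed, apply one GN iteration to $\CF$ and one to its mirror pose. One of the two results satisfies $\bm F^{1/2}\bm\xi=\bm\zeta+o_p(1)$.

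(c) If $h\varrho/\eps$ is bounded, then $|\CF-g^*|=O_p(\|\bm v^*\|+\sqrt\eps)$. There are poses $g'\in G$ with $D(g',g^*)=O(1)$ such that no estimator has error $o_p(\|\bm v^*\|+\sqrt\eps)$ under both $g^*$ and $g'$.
\end{theorem}
Theorems~\ref{th:cf} and~\ref{th:threshold} are proved in Appendix~\ref{ap:flat}. Suppose the noise is fixed and the sonar is at a fixed nonzero altitude, so that $\varrho\asymp1$. Then the CRLB is attained if $h\sqrt n\to\infty$. If $h\sqrt n$ stays bounded, no estimator is even consistent under both the pose and its mirror. BESTAnP does not reach this threshold.

\begin{proposition}\label{pr:best}
In the setting of Theorem~\ref{th:threshold}, fix the noise levels and let the sonar be level at a fixed altitude, that is, $\bm\nu^*=\bm 0$ and $t_\perp^*\ne0$. If $n^{-1/2}\ll h\ll n^{-1/4}$, then $nh^2$ times the error of BESTAnP, after its GN iteration, is bounded away from zero and infinity in probability.
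\end{proposition}
The proof is in Appendix~\ref{ap:best}. For $h=n^{-0.4}$, the error of BESTAnP has order $n^{-0.2}$, whereas $\GN(\CF)$ attains the CRLB with error of order $n^{-0.5}$.

\section{Conclusion and Future Work}
Quadratic instruments give an AnP estimator whose error and likelihood guarantees hold for every point configuration. A closed-form version attains the CRLB down to the smallest possible order of seabed relief. The results are theoretical. We report no experiments and have not optimized the constants. In particular, the polynomial solver in Algorithm~\ref{al:main} may have a large fixed cost, so the estimator of Section~\ref{se:flat} is the natural one to implement first. A fast dedicated solver for~\eqref{eq:init} and an extension to uncertain 3D points are left for future work.

\appendices
\section{The Good Event}\label{ap:noise}
The points lie in the ball of radius 2 about the origin. Let $\mathcal B$ be the closed ball of radius 3, and define
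\[
\sn{\bm f}=\inf\{\|f\|_{C^2(\mathcal B)}:\ f(\bm p_i)=f_i\text{ for all }i\}.
\]
Then $\|\bm f\|_\infty\le\sn{\bm f}$ and $\sn{\bm f\bm f'}\le C\sn{\bm f}\sn{\bm f'}$.

Fix a smooth $\psi:\mathbb R\to[a^2/8,10]$ that is the identity near $[a^2/4,9]$. By~\eqref{eq:bounds}, replacing $x$ by $\psi(x)$ and $d^2$ by $\psi(d^2)$ changes nothing at the points for $g\in G$. After this replacement, $x,y,d,1/x,1/d$ are smooth in $(g,\bm p)$ on all of $\mathbb R^{12}\times\mathbb R^3$. This gives the following fact.

\emph{Smoothness.} Let $\bm f$ be a fixed expression in these quantities and their pose derivatives at $g,g'\in G$, built from sums, products and division by $\bm d_g+\bm d_{g'}$. Then $\sn{\bm f}\le C$. If the expression vanishes identically for $g=g'$, then $\sn{\bm f}\le C|g-g'|$.

Let $\bm\eta=\bm d^2-\bm d^{*2}-\sigma_d^2\bm 1=2\sigma_d\bm d^*\bm Z_d+\sigma_d^2(\bm Z_d^2-\bm 1)$. The good event is the event in the next lemma.

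\begin{lemma}\label{le:noise}
With probability at least $1-\delta$, the following hold.

(a) $|\ip{\bm Z_\bullet}{\bm f\bm q}|\le Cr\sn{\bm f}\|\bm q\|$ for $\bullet\in\{d,\theta\}$, all $\bm q\in V_2$ and all $\bm f$ with $\sn{\bm f}<\infty$. In particular, $\|\Pi_2(\bm f\bm Z_\bullet)\|\le Cr\sn{\bm f}$.

(b) $\|\Pi_1\bm\eta\|\le Cr\sigma_d$, $\ \big|\|\bm\eta\|^2-\mathbb E\|\bm\eta\|^2\big|\le Cr\sigma_d^2\sqrt n$, and $\big|\|\bm Z_\theta\|^2-n\big|\le Cr\sqrt n$.

(c) Under Assumption~\ref{as:flat}, also $\|\Pi_2(\bm w\bm Z_\theta)\|\le Cr$.
\end{lemma}
\begin{proof}
Point evaluation is bounded on the Sobolev space $H^2(\mathbb R^3)$. Thus $f(\bm p)=\ip{f}{k_{\bm p}}_{H^2}$, with $\|k_{\bm p}\|_{H^2}$ an absolute constant. For an orthonormal basis $(\bm q^j)$ of $V_2$, set $X_j=\sum_iZ_{\bullet,i}\,q_i^j\,k_{\bm p_i}$. By independence, $\mathbb E\sum_j\|X_j\|_{H^2}^2\le C$. Let $\chi$ be a fixed smooth cutoff supported in $\mathcal B$ and equal to one on the ball of radius 2. For any extension $f$ of $\bm f$,
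\[
|\ip{\bm Z_\bullet}{\bm f\bm q}|=\Big|\sum_j\ip{\bm q}{\bm q^j}\ip{\chi f}{X_j}_{H^2}\Big|
\le C\|f\|_{C^2(\mathcal B)}\|\bm q\|\Big(\sum_j\|X_j\|^2_{H^2}\Big)^{1/2}.
\]
It remains to bound the norms of
\[
(X_j)_j,\quad \frac{\Pi_1\bm\eta}{\sigma_d},\quad
\frac{\|\bm\eta\|^2-\mathbb E\|\bm\eta\|^2}{\sigma_d^2\sqrt n},\quad
\frac{\|\bm Z_\theta\|^2-n}{\sqrt n},\quad \Pi_2(\bm w\bm Z_\theta).
\]
Each has second moment at most $C$, by independence and $\operatorname{tr}\Pi_2\le10$. Each is a polynomial of degree at most four in $\bm Z$. For such a polynomial $X$, Gaussian hypercontractivity gives $\|X\|_{L^j}\le(j-1)^2\|X\|_{L^2}$ for $j\ge2$~\cite[Thm.~5.10]{janson}. Minkowski's inequality extends this to Hilbert-valued $X$. Markov's inequality with $j=1+\log(e/\delta)$ and a union bound finish the proof.
\end{proof}
Part (a) is uniform, so it applies to $\bm f$ and $\bm q$ that depend on the data. Combined with~\eqref{eq:diff}, it shows that each block of $\bm\Delta=\bm\mu(g)-\bm\mu(g')$, for $g,g'\in G$, satisfies
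\begin{equation}\label{eq:mult}
|\ip{\bm Z_\bullet}{\bm f\bm\Delta_\bullet}|\le Cr\sn{\bm f}\|\bm\Delta_\bullet\|.
\end{equation}

\section{Proofs of Lemma~\ref{le:var} and Theorem~\ref{th:init}}\label{ap:init}
We have $\bm\tau\bm x_g-\bm y_g=\bm x_g(\bm\tau^*-\bm\tau_g)+\sigma_\theta\bm x_g\bm Z_\theta$. Lemmas~\ref{le:iv} and~\ref{le:noise}(a), together with~\eqref{eq:bounds}, give
\begin{equation}\label{eq:Etheta}
E_\theta(g)\ge c\|\bm\tau_g-\bm\tau^*\|-Cr\sigma_\theta\quad(g\in G),\qquad E_\theta(g^*)\le Cr\sigma_\theta .
\end{equation}

Suppose the variances are unknown. By~\eqref{eq:Etheta}, $\|\bm\tau_{g_0}-\bm\tau^*\|\le Cr\sigma_\theta$. This is the only property of $g_0$ we use. It gives $\hat\sigma_\theta/\sigma_\theta=\|\bm Z_\theta\|/\sqrt n+O(\kappa)=1+O(\kappa)$.

Let $m^*=\frac1n\sum_id_i^{*2}\ge c$. Note that $nV=\|\bm\eta\|^2-\|\Pi_1\bm\eta\|^2$, that $\mathbb E\eta_i^2=4d_i^{*2}\sigma_d^2+2\sigma_d^4$, and that $\bm 1\in V_1$. Lemma~\ref{le:noise}(b) yields
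\[
m=m^*+\sigma_d^2+O(\kappa),\qquad V/2=\sigma_d^2\big(2m^*+\sigma_d^2+O(\kappa)\big).
\]
Hence $m^2-V/2=m^{*2}+O(\kappa)$. The denominator of $\hat\sigma_d^2$ is therefore $2m^*+\sigma_d^2+O(\kappa)$, which proves Lemma~\ref{le:var}.

Since $\bm d^{*2}-\bm d_g^2\in V_1$,
\[
\Pi_1(\bm d^2-\hat\sigma_d^2\bm 1-\bm d_g^2)=(\bm d^{*2}-\bm d_g^2)+\Pi_1\bm\eta+(\sigma_d^2-\hat\sigma_d^2)\bm 1 .
\]
The last two terms have norm at most $Cr\sigma_d$. Thus $E_d(g)\ge c\|\bm d_g-\bm d^*\|-Cr\sigma_d$ and $E_d(g^*)\le Cr\sigma_d$. The estimated variances are within a factor two of the true ones. With~\eqref{eq:Etheta}, the square root of the objective in~\eqref{eq:init} is therefore at least $cD(g,g^*)-Cr$ on $G$, and at most $Cr$ at $g^*$. Theorem~\ref{th:init} follows. \qed

\section{Proof of Theorem~\ref{th:ml}}\label{ap:ml}
Let $\bm\Delta=\bm\mu(g)-\bm\mu(\hat g)$. We claim that, for $g\in G$,
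\[
(\tilde{\bm d}_g/\sigma_d,\ \tilde{\bm\tau}_g/\sigma_\theta)=\bm\mu(\hat g)+\bm W\bm\Delta,
\]
with an entrywise multiplier $\bm W=(\bm W_d,\bm W_\theta)$ satisfying
\begin{equation}\label{eq:W}
\min_iW_{\bullet,i}\ge c,\qquad \sn{\bm 1-\bm W_\bullet}\le Ce^{-ck}|g-\hat g| .
\end{equation}

For the azimuths, \eqref{eq:liftk} gives $\bm 1-\bm W_\theta=(1-\bm x_g/\hat{\bm x})(1-\bm x_g/10)^k$. Each entry of $\bm W_\theta$ is a convex combination of $1$ and $x_i(g)/\hat x_i$, so it is at least $c$. The first factor has $\sn{\cdot}\le C|g-\hat g|$. The second has $\sn{\cdot}\le C(k+1)^2(1-a^2/80)^k$.

For the distances, put $\bm s_u=(1-u)\hat{\bm d}^2+u\bm d_g^2$. Taylor's formula gives two expressions for the multiplier:
\begin{align*}
\bm W_d&=(\bm d_g+\hat{\bm d})\int_0^1\big(P_k'(\bm s_u)+T_k'(\bm s_0)\big)\,du,\\
\bm 1-\bm W_d&=(\bm d_g+\hat{\bm d})(\bm s_1-\bm s_0)\int_0^1(1-u)\,T_k''(\bm s_u)\,du .
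\end{align*}
The derivative of $\sqrt s$ is a power series in $1-s/10$ with positive coefficients and constant term $1/(2\sqrt{10})$. The first integrand is therefore at least $1/(2\sqrt{10})$. The Taylor series of $\sqrt s$ at 10 has radius of convergence 10, so the first four derivatives of $T_k$ are at most $Ce^{-ck}$ in size on $[a^2/8,10]$. Together with $\sn{\bm s_1-\bm s_0}\le C|g-\hat g|$, this proves~\eqref{eq:W}.

Let $\bm e=\bm Y-\bm\mu(\hat g)=\bm Z+\bm\mu(g^*)-\bm\mu(\hat g)$. By Theorem~\ref{th:init} and Cauchy-Schwarz, \eqref{eq:mult} also holds with $\bm e$ in place of $\bm Z$. Now
\begin{equation}\label{eq:two}
\begin{aligned}
L(g)-L(\hat g)&=\|\bm\Delta\|^2-2\ip{\bm e}{\bm\Delta},\\
\tilde L(g)-\tilde L(\hat g)&=\ip{\bm W\bm\Delta}{\bm A\bm W\bm\Delta}-2\ip{\bm e}{\bm A\bm W\bm\Delta}.
\end{aligned}
\end{equation}
On each block, $\bm A$ is a scalar $1+O(\kappa)$. By~\eqref{eq:mult} and~\eqref{eq:W}, both right sides are at least $c\|\bm\Delta\|^2-Cr\|\bm\Delta\|$. Each is nonpositive at its own minimizer, so $\|\bm\Delta\|\le Cr$ at $g=\ML$ and at $g=\tilde g_k$.

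We fix $C_0$ large enough that these two poses and $\hat g$ all satisfy $D(\cdot,g^*)\le C_0r$. Both poses then satisfy $|g-\hat g|\le2\omega(C_0r)$. At each of them, \eqref{eq:mult} and~\eqref{eq:W} show that the two right sides of~\eqref{eq:two} differ by at most $b=Cr^2(e^{-ck}\omega(C_0r)+\kappa)$. Consequently,
\[
L(\tilde g_k)-L(\ML)\le\tilde L(\tilde g_k)-\tilde L(\ML)+2b\le2b ,
\]
which proves the theorem. \qed

\section{Proofs of Theorem~\ref{th:gn} and Corollary~\ref{co:limit}}\label{ap:gn}
\emph{Part (a).} Let $\bm\xi=\bm\xi(g)$. Since $r\Lambda=(r^2\beta\eps)^{1/2}$ is small, the curve $g^*\oplus u\bm\xi$, $0\le u\le1$, lies in the interior of $G$, and $\|\bm\xi\|\le Cr\Lambda$. Smoothness and Lemma~\ref{le:noise}(a) with $\bm q=\bm 1$ give
\begin{equation}\label{eq:J}
\|\bm J\|\le C/\eps,\qquad\|\bm J_g-\bm J\|\le C\|\bm\xi\|/\eps,\qquad
\|(\bm J_g-\bm J)_\bullet^\top\bm Z_\bullet\|\le Cr\|\bm\xi\|/\eps .
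\end{equation}
The Taylor remainder $\bm b=\bm\mu(g^*)-\bm\mu(g)+\bm J_g\bm\xi$ thus satisfies $\|\bm b\|\le C\|\bm\xi\|^2/\eps\le Cr^2\beta$. If $\bm\upsilon$ is the increment in~\eqref{eq:gn}, then
\begin{equation}\label{eq:step}
\bm\xi+\bm\upsilon=(\bm J_g^\top\bm A\bm J_g)^{-1}\bm J_g^\top\bm A(\bm Z+\bm b).
\end{equation}
Put $\bm U=\bm J\bm F^{-1/2}$ and $\bm U_g=\bm J_g\bm F^{-1/2}$, so that $\bm U^\top\bm U=\bm I$. In~\eqref{eq:mult}, take $\bm f=\bm 1$ and $g'=g^*$, and let the other pose tend to $g^*$. This gives $\|\bm U_\bullet^\top\bm Z_\bullet\|\le Cr$, and hence $\|\bm\zeta\|\le Cr$. By~\eqref{eq:J},
\[
\bm U_g^\top\bm A\bm U_g=\bm I+O(r\beta+\kappa),\qquad
\bm U_g^\top\bm A\bm Z=\bm\zeta+O(r^2\beta+r\kappa).
\]
So the inverse in~\eqref{eq:step} exists, and $\bm F^{1/2}(\bm\xi+\bm\upsilon)=\bm\zeta+O(r^2\beta+r\kappa)$. In particular, $\|\bm\upsilon\|\le Cr\Lambda$. Composing the two small rotations gives $\bm\xi(\GN(g))=\bm\xi+\bm\upsilon+O(r^2\Lambda^2)$. Since $\|\bm F^{1/2}\|\le C/\eps$, we obtain~\eqref{eq:crlb}.

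\emph{Part (b).} By Theorems~\ref{th:init} and~\ref{th:ml}, the poses $\hat g$, $\ML$ and $\tilde g_k$ lie within $r\Lambda$ of $g^*$. Thus $\ML$ is an interior stationary point, and so it is a fixed point of~\eqref{eq:gn} with $\bm A=\bm I$. The proof of (a) gives $\|\bm F^{1/2}\bm\xi(\ML)-\bm\zeta\|\le Cr^2\beta$.

For $g\in\{\ML,\tilde g_k\}$, put $\bm b'=\bm\mu(g)-\bm\mu(g^*)-\bm J\bm\xi$. Integrating~\eqref{eq:J} along the curve gives $\|\bm b'\|\le Cr^2\beta$ and $|\ip{\bm Z}{\bm b'}|\le Cr^3\beta$. Also $\|\bm J\bm\xi\|\le D(g,g^*)+\|\bm b'\|\le Cr$. Therefore
\[
L(g)-L(g^*)=\|\bm F^{1/2}\bm\xi(g)-\bm\zeta\|^2-\|\bm\zeta\|^2+O(r^3\beta).
\]
Subtract the two cases and apply Theorem~\ref{th:ml}. Since $\Lambda\ge1/\|\bm J\|\ge c\eps$, we have $\omega(C_0r)\le r\Lambda\le Cr\beta$. The last claim follows. \qed

\emph{Corollary~\ref{co:limit}.} We show that $D(g,g^*)\ge c'\sqrt n\,|g-g^*|$ on $G$ for some $c'>0$ and all large $n$. Near $g^*$, this follows from Taylor's formula and the nonsingularity of $\lim\bm F/n$. If it failed elsewhere, there would be feasible poses $g_n\to g\ne g^*$, along a subsequence, with $D(g_n,g^*)^2/n\to0$. By~\eqref{eq:bounds}, the pose $g$ has $x\ge a/2$ on $\operatorname{supp}\pi$. Weak convergence and the smooth extensions of Appendix~\ref{ap:noise} show that $g$ and $g^*$ produce the same measurements there, a contradiction.

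Theorem~\ref{th:gn} now applies with $\Lambda$ and $\beta$ of order $n^{-1/2}$. It gives attainment of the CRLB and $\bm F^{1/2}\big(\bm\xi(\GN(\hat g))-\bm\xi(\ML)\big)=O_p(n^{-1/2})$. \qed

\emph{Comparison of hypotheses.} Stack the first two rows of $\bm R^\top$ in $\bm\rho\in\mathbb R^6$, and let
\begin{equation}\label{eq:Q}
\bm Q^*(\bm t)=\frac1n\sum_i\begin{bmatrix}\tau_i^{*2}&-\tau_i^*\\-\tau_i^*&1\end{bmatrix}\otimes(\bm p_i-\bm t)(\bm p_i-\bm t)^\top .
\end{equation}
In the limit, \cite{sheng} requires non-coplanar points and $\operatorname{rank}\bm Q^*(\bm t^*)=5$. The distances then determine $\bm t$, the azimuths determine $\pm\bm\rho$, and $x>0$ determines the sign. Similarly, a null direction of the limiting information has no translation part, and its change of $\bm\rho$ is both parallel and orthogonal to $\bm\rho^*$, hence zero. So our hypotheses hold.

The converse fails. Measure four non-coplanar points equally often, two on each of two azimuths and at different elevations. Then $\operatorname{rank}\bm Q^*(\bm t^*)\le4$. Yet the distances determine $\bm t$, and each pair spans with $\bm t$ a plane through the vertical axis of the sonar. The two planes fix this axis, and the two azimuth values fix its direction and the heading. To first order, a rotation $\bm s$ changes the azimuth $\theta$ of a point at elevation $\phi$ by $-s_3+\tan\phi\,(s_1\cos\theta+s_2\sin\theta)$. This vanishes at all four points only for $\bm s=\bm 0$, so the information is nonsingular.

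\section{Proofs of Theorems~\ref{th:cf} and~\ref{th:threshold}}\label{ap:flat}
For vectors $\bm q,\bm q'$, the matrix $\bm q\bm q^\top-\bm q'\bm q'^\top$ is the symmetric part of $(\bm q-\bm q')(\bm q+\bm q')^\top$. Hence
\begin{equation}\label{eq:rank}
\|\bm q\bm q^\top-\bm q'\bm q'^\top\|_{\rm F}\asymp\|\bm q-\bm q'\|\,\|\bm q+\bm q'\|.
\end{equation}
Since the third row of $\bm R^\top$ is the cross product of the first two,
\[
|g-g^*|\asymp\|\bm M-\bm M^*\|+\|\tp-\tp^*\|+\|\bm v-\bm v^*\|.
\]

\emph{Proof of~\eqref{eq:metric}.} Let $\Phi(g)$ list the coefficients in~\eqref{eq:coef}. By~\eqref{eq:K}, $\Phi$ and $(\bm M,\tp,\bm v\bm v^\top,h\bm v)$ are fixed polynomial functions of each other. With~\eqref{eq:rank}, this shows that $\|\Phi(g)-\Phi^*\|$ is comparable to the right side of~\eqref{eq:metric} for bounded poses.

The entries of $\bm x_g-\bm x^*$, $\bm y_g-\bm y^*$ and $\bm d_g^2-\bm d^{*2}$ are $O(\|\Phi(g)-\Phi^*\|)$. Thus $\eps D\le C\|\Phi(g)-\Phi^*\|$ on $G$. For the same reason, any pose with $\|\Phi(g)-\Phi^*\|\le c$ belongs to $G$.

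For the reverse inequality, the regressors in~\eqref{eq:coef} are orthogonal and have norms of order $\sqrt n$. So the distance coefficients differ by at most $C\eps D$. Assumption~\ref{as:flat}(iii) gives $\|\bm\alpha-\lambda\bm\alpha^*\|\le C\eps D$ for some $\lambda$. Since $\bm M\bm M^\top=\bm I-\bm\nu\bm\nu^\top$, every pose has $\|\bm M\|=1$. Hence $\big||\lambda|-1\big|\le C\eps D$, which suffices if $\lambda\ge0$. If $\lambda<0$, note that $o_1$ is the mean of the $x_i(g)$, so $o_1-\lambda o_1^*\ge a/2$. Then $\eps D\ge c$, and the inequality holds because $\Phi$ is bounded.

\emph{Accuracy of $\CF$.} By Lemma~\ref{le:noise}(b) and the bound on $\hat\sigma_d^2$, the estimates in Step 1 have error $O(r\eps)$.

For Step 2, define $\bm B\bm\alpha=\Pi_2(\bm\tau\bm x-\bm y)/\sqrt n$, and define $\bm B^*$ in the same way with $\bm\tau^*$. Lemma~\ref{le:noise}(a) and (c) give $\|\bm B-\bm B^*\|\le Cr\eps$. We have $\bm B^*\bm\alpha^*=\bm 0$. Lemma~\ref{le:iv} and Assumption~\ref{as:flat}(iii) give $\|\bm B^*\bm\alpha\|\ge c\operatorname{dist}(\bm\alpha,\mathbb R\bm\alpha^*)$. The minimizing unit vector is therefore within $Cr\eps$ of $\mathbb R\bm\alpha^*$. Since $\|\bm M^*\|=1$, $\|\bm\alpha^*\|\le C$ and $o_1^*\ge2a$, the rescaled vector is $\bm\alpha^*+O(r\eps)$.

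In Step 3, the estimated matrix is thus $\bm K^*+O(r\eps)$. Its nearest positive semidefinite matrix of rank at most one, in Frobenius norm, has at most twice that error, because $\bm K^*$ is a competitor. Put $\hat{\bm q}=(\hat{\bm v},\hat h)$ and $\bm q^*=(\bm v^*,h)$. Since $h,\hat h\ge0$, we have $|\hat h-h|\le\min_\pm\|\hat{\bm q}\pm\bm q^*\|$. Also $\|\hat{\bm v}\|\le\max_\pm\|\hat{\bm q}\pm\bm q^*\|$. By~\eqref{eq:rank}, $|\hat h-h|\,\|\hat{\bm v}\|\le Cr\eps$. It follows that
\[
\|\hat{\bm v}\hat{\bm v}^\top-\bm v^*\bm v^{*\top}\|\le Cr\eps,\qquad
h\|\hat{\bm v}-\bm v^*\|\le\|\hat h\hat{\bm v}-h\bm v^*\|+|\hat h-h|\,\|\hat{\bm v}\|\le Cr\eps .
\]
In particular, $\hat{\bm M}\hat{\bm M}^\top+\hat{\bm\nu}\hat{\bm\nu}^\top=\bm I+O(r\eps)$, so Step 4 moves $[\hat{\bm M}\ \ \hat{\bm\nu}]$ by $O(r\eps)$. We conclude that $\|\Phi(\CF)-\Phi^*\|\le Cr\eps$. Hence $\CF\in G$ and $D(\CF,g^*)\le Cr$. This includes the one property of $g_0$ used in Appendix~\ref{ap:init}. \qed

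\emph{Proof of Theorem~\ref{th:threshold}.} Letting $g\to g^*$ in~\eqref{eq:metric} gives $\|\bm J\bm\xi\|\ge c\varrho\|\bm\xi\|/\eps$. The direction of $t_\perp$ attains this order. Hence $\|\bm F^{-1}\|^{1/2}\asymp\eps/\varrho$ when $\varrho>0$.

Fix $\delta$, and let $g\in G$ satisfy $D(g,g^*)\le Cr$. Then $\bm M$ and $\tp$ have error $O(r\eps)$, and
\begin{equation}\label{eq:v}
\|\bm v-\bm v^*\|\,(h+\|\bm v+\bm v^*\|)\le Cr\eps .
\end{equation}
If $\max(h,\|\bm v+\bm v^*\|)\ge\|\bm v^*\|$, the second factor is at least $\varrho/2$, so $|g-g^*|\le Cr\eps/\varrho$. Otherwise $\|\bm v-\bm v^*\|\ge\|\bm v^*\|\ge\varrho/2$. In that case \eqref{eq:v} gives $h\varrho\le Cr\eps$, and it places the mirror of $g$ within $Cr\eps/\varrho$ of $g^*$.

Apply Theorem~\ref{th:gn} with $\Lambda=C\eps/\varrho$. In both (a) and (b) we have $\beta\asymp\eps/\varrho^2\to0$. In (a) the second case is eventually impossible, so $|\CF-g^*|$ and $\omega(C_0r)$ are at most $r\Lambda$. In (b), either $\CF$ or its mirror is within $r\Lambda$ of $g^*$. As $\delta$ is arbitrary, both parts follow.

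For (c), we have $\|\bm v+\bm v^*\|\ge\|\bm v-\bm v^*\|-2\|\bm v^*\|$. So \eqref{eq:v} implies $\|\bm v-\bm v^*\|\le2\|\bm v^*\|+C\sqrt{r\eps}$, which is the upper bound. If $\|\bm v^*\|\ge\sqrt\eps$, let $g'$ be the mirror of $g^*$. Otherwise obtain $g'$ by adding $\sqrt\eps$ to $t_\perp^*$. Since $h\|\bm v^*\|=O(\eps)$ and $h=O(\sqrt\eps)$, the right side of~\eqref{eq:metric} is $O(\eps)$ in either case. Thus $g'\in G$ eventually and $D(g',g^*)=O(1)$, while $|g'-g^*|\ge c(\|\bm v^*\|+\sqrt\eps)$. The two-point argument of Proposition~\ref{pr:lower} applies to this pair. \qed

\section{Proof of Proposition~\ref{pr:best}}\label{ap:best}
BESTAnP finds the translation by the regression of Step 1, with $\sigma_d^2$ absorbed in the intercept. Hence $\hat{\bm t}_\parallel=\tp^*+O_p(n^{-1/2})$, and
\[
\ell:=\hat t_\perp-t_\perp^*=-\frac{\ip{\bm w}{\bm\eta}}{2nh}.
\]
The weights $w_i$ are bounded, and the variances of the $\eta_i$ are bounded above and below. By Lyapunov's central limit theorem, $|\ell|$ has exact order $1/(h\sqrt n)$ in probability. Thus $\ell\to0$ and $n^{-1/2}=o_p(\ell^2)$. The estimate of $\sigma_d^2$, which is the intercept minus $\|\hat{\bm t}\|^2$, is consistent.

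Let $\bm Q(\bm t)$ be the matrix~\eqref{eq:Q} with $\bm\tau$ in place of $\bm\tau^*$, and let
\[
\bm S(\bm t)={\rm diag}(1,0)\otimes\frac1n\sum_i(\bm p_i-\bm t)(\bm p_i-\bm t)^\top .
\]
BESTAnP takes $\hat\sigma_\theta^2=\max\{\lambda:\bm Q(\hat{\bm t})\succeq\lambda\bm S(\hat{\bm t})\}$. It estimates $\bm\rho^*$ from the least eigenvector of $\bm Q(\hat{\bm t})-\hat\sigma_\theta^2\bm S(\hat{\bm t})$. With $\bm t'=\bm t^*+(0,0,\ell)$,
\[
\bm Q(\hat{\bm t})=\bm Q^*(\bm t')+\sigma_\theta^2\bm S(\hat{\bm t})+O_p(n^{-1/2}).
\]
Since $\bm\nu^*=\bm 0$, we have $\bm Q^*(\bm t')\bm\rho^*=\bm 0$ exactly. Since $t_\perp^*\ne0$, the second-moment matrix of the $\bm p_i-\bm t^*$ is uniformly positive definite. Assumption~\ref{as:flat}(iii) then bounds the other five eigenvalues of $\bm Q^*(\bm t^*)$ below. The same holds for $\bm Q^*(\bm t')$ with probability tending to one.

It follows that $\bm Q^*(\bm t')+\sigma_\theta^2\bm S(\hat{\bm t})$ is uniformly positive definite. Hence $\bm Q(\hat{\bm t})\succeq(1-O_p(n^{-1/2}))\sigma_\theta^2\bm S(\hat{\bm t})$. Testing on $\bm\rho^*$ gives the matching upper bound, so $\hat\sigma_\theta^2=\sigma_\theta^2+O_p(n^{-1/2})$. By the eigenvalue gap, the initial rotation has error $O_p(n^{-1/2})$.

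The initial pose therefore differs from $g^*$ by $\ell$ in the coordinate $t_\perp$ and by $O_p(n^{-1/2})$ in the others. Write $\partial$ for the derivative in $t_\perp$ at $g^*$. The remainder in~\eqref{eq:step} is $\bm b=\frac12\ell^2\partial^2\bm\mu+o_p(\sqrt n\,\ell^2)$. The eigenvalues of $\bm F/n$ are bounded above and below, because $\varrho\asymp1$. The term in $\bm Z$ and the composition of rotations contribute $O_p(n^{-1/2})$. The error after the GN iteration is thus
\[
\tfrac12\,\ell^2\,\bm F^{-1}\bm J^\top\partial^2\bm\mu+o_p(\ell^2).
\]
The azimuths of a level sonar do not depend on $t_\perp$. So the $t_\perp$-entry of $\bm J^\top\partial^2\bm\mu$ is
\[
\frac1{\sigma_d^2}\sum_i\frac{(t_\perp^*-hw_i)\,\|\bm u_i-\tp^*\|^2}{d_i^{*4}} .
\]
For large $n$ all terms have the sign of $t_\perp^*$. They are bounded away from zero because $\|\bm u_i-\tp^*\|\ge x_i^*\ge2a$. Hence $\|\bm F^{-1}\bm J^\top\partial^2\bm\mu\|$ is bounded above and below, and the error has exact order $\ell^2$, that is, $1/(nh^2)$. \qed

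\noindent\textbf{Correction to Proposition~\ref{pr:lower}.} In its last sentence, ``divided by $s$'' should read ``multiplied by $s$'', with $\omega$ taken at the original noise levels. This is what the proof establishes and what the paragraph after it uses. The statement with ``divided'' is not claimed.
\end{document}
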